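# High-order methods without restarts: proximal-point segment search under unknown growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$th-order proximal-point segment search method of Ahookhosh and Nesterov minimizes a convex function at the rate $\mathcal O(k^{-(3p+1)/2})$. Since its search discards useless momentum, one may expect it to exploit growth of the objective without being restarted. We determine its worst-case complexity under Hölderian growth of every order $q>1$ and find that it is never optimal. Under quadratic growth, for instance, the condition number enters with the exponent $2/(3p-1)$ instead of $2/(3p+1)$. We then show that, for $p>1$, one additional term in the estimating sequence removes this defect. The new method has no restarts and uses no information about growth. Yet, whenever the distance to the solution set is bounded by a concave function $D$ of the residual, it reaches the accuracy $\varepsilon$ in
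$$\mathcal O\Big(\int_\varepsilon^\infty \big(HD(t)^{p+1}/t\big)^{2/(3p+1)}\,\tfrac{dt}{t}\Big)$$
iterations, up to an additive logarithm, where $H$ is the regularization parameter. A lower bound shows that this integral cannot be improved even if $D$ is known. An inexact version attains the same complexity with two tensor steps per iteration and no bisection.

## 1 Introduction

**Motivation.** The optimal rate of $p$th-order methods for convex minimization is $\mathcal O(k^{-(3p+1)/2})$ [3, 7, 8]. Faster convergence is possible if the objective grows away from its solution set, and the usual way to obtain it is to restart the method on a schedule computed from the growth parameters [3, 8, 11]. For uniformly convex objectives, lower bounds are given in [3, 5, 6, 11]. Under strong convexity, the method of [14] avoids restarts, but it takes the modulus as an input.

Growth parameters are seldom known. For first-order methods, one can search over restart schedules [20] or run several schedules in parallel [19], at the price of logarithmic factors. More recent adaptive first-order schemes appear in [10, 12]. The closest high-order work we know is that of Ji and Lan [9], who construct parameter-free multi-stage methods for reducing the gradient norm of convex and uniformly convex functions.

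Following Nesterov [18], Ahookhosh and Nesterov [2] studied the *high-order proximal-point segment search operator*
$$\mathrm{sprox}^p_{F/H}(\bar x,\bar u)=\operatorname*{argmin}_{x,\ \tau\in[0,1]}\Big\{F(x)+\tfrac{H}{p+1}\|x-\bar x-\tau\bar u\|^{p+1}\Big\}.\tag{1.1}$$
In their accelerated method, $\bar u$ is the momentum direction. The operator decides how much of it to use and may reject it altogether, which resembles an automatic restart. This suggests the question studied here: *does segment search make restarts unnecessary?*

### 1.1 Content

In Section 2, we show that the answer for the method of [2] is negative, and we find its worst-case complexity under Hölderian growth (Theorem 4). The obstruction is two-dimensional: the segments revolve around the minimizer instead of pointing at it.

In Section 3, we modify the estimating sequence and obtain a positive answer for every $p>1$ and every growth profile (Theorem 7). The minimizer need not be unique. In Section 4, we replace the exact search by two inexact steps (Theorem 9). To our knowledge, this gives the first tensor method that attains the optimal rates under unknown growth in a single loop. In Section 5, we prove a lower bound for every growth profile (Theorem 10). Section 6 compares the results.

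Our update is Nesterov's estimating sequence for strongly convex functions [16, Section 2.2], with the modulus replaced by a fixed fraction of the current curvature of the estimating function. Quadratic terms centered at past iterates also appear in accumulative regularization [9, 13], where they are added to the objective. For $p=1$, the update corresponds to increasing the friction in the fast gradient method, whose continuous-time model converges only polynomially on strongly convex quadratics [4, 21]. Our main observation is that, for $p>1$, the dependence of the step size on the gradient makes the same update tune its own momentum. Section 4 also uses the momentum damping of Carmon et al. [7].

### 1.2 Notation and generalities

Let $\mathbb E$ be a finite-dimensional Euclidean space. Let $F=f+\psi$ be a proper closed convex function on $\mathbb E$ with minimal value $F^*$ and nonempty solution set $X^*$. We write
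$$\delta(x)=F(x)-F^*,\qquad d(x)=\mathrm{dist}(x,X^*),\qquad \delta_k=\delta(x_k),$$
and note that $d(\cdot)$ is convex. We fix $H>0$ and a real number $p>1$, and we set $\alpha=2/(3p+1)$. Positive constants $c,C$, and those hidden in $\mathcal O(\cdot)$, depend only on $p$ and on the exponents $q,\sigma$ introduced below.

A pair $(T,g)$ is called a *step from $y$* if
$$g\in\partial F(T),\qquad \langle g,y-T\rangle\ge H^{-1/p}\|g\|^{(p+1)/p}.\tag{1.2}$$
If $g=0$, then $T$ is optimal and all our methods stop. Otherwise, we put $\lambda(g)=H^{-1/p}\|g\|^{(1-p)/p}$. For $\lambda=\lambda(g)$, the right-hand side of (1.2) equals
$$\lambda\|g\|^2=H^{-\frac2{p-1}}\lambda^{-\frac{p+1}{p-1}}.\tag{1.3}$$

A *growth profile* is a concave nondecreasing function $D:(0,\infty)\to(0,\infty)$ that equals a constant $R$ for large arguments. Note that $t/D(t)$ is nondecreasing. The class $\mathcal F(D)$ consists of the pairs $(F,x_0)$ with $x_0\in\mathrm{dom}\,F$, $d(x_0)\le R$, and
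$$d(x)\le D(\delta(x))\qquad\text{for all }x\in\mathrm{dom}\,F\text{ with }0<d(x)\le R.$$
The choice $D\equiv R$ imposes no growth. We define
$$\kappa(t)=\frac{HD(t)^{p+1}}{t},\qquad I(\varepsilon)=\int_\varepsilon^\infty\kappa(t)^\alpha\,\frac{dt}t,\qquad G(\varepsilon)=1+\max\Big\{0,\ln\frac{HR^{p+1}}{\varepsilon}\Big\}.$$
An optimal method started at residual $t$ halves it in $\mathcal O(1+\kappa(t)^\alpha)$ iterations. Thus $I+G$ is the bound obtained by restarting with full knowledge of $D$.

*Hölderian growth* $\delta(x)\ge\mu\, d(x)^q$, with $q>1$, corresponds to
$$D(t)=\min\{R,(t/\mu)^{1/q}\}.\tag{1.4}$$
In this case, we write $\kappa_0=HR^{p+1-q}/\mu$ and $\Lambda=\ln(\mu R^q/\varepsilon)$, and we assume $\kappa_0\ge1$ and $\Lambda\ge e$. For $t\le\mu R^q$, we have $\kappa(t)=\kappa_0\,(t/\mu R^q)^{(p+1-q)/q}$.

## 2 High-order proximal-point segment search under growth

We begin with two properties that are used throughout the paper.

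**Lemma 1** (output of the segment search; cf. [2, Section 2]). *Let $(x_+,\tau)\in\mathrm{sprox}^p_{F/H}(x,v-x)$, $y=x+\tau(v-x)$, and $g=H\|y-x_+\|^{p-1}(y-x_+)$. Then $(x_+,g)$ is a step from every point of $[x,v]$, and $d(x_+)\le\max\{d(x),d(v)\}$.*

*Proof.* Optimality in the first variable gives $g\in\partial F(x_+)$. Optimality in $\tau$ says that $y$ is the projection of $x_+$ onto $[x,v]$. Hence, for $z\in[x,v]$,
$$\langle g,z-x_+\rangle\ge\langle g,y-x_+\rangle=H^{-1/p}\|g\|^{(p+1)/p}.$$
For $z\in X^*$, the subgradient inequality gives $\langle y-x_+,x_+-z\rangle\ge0$, so $\|x_+-z\|\le\|y-z\|$. The convexity of $d(\cdot)$ completes the proof. ∎

We call $(x_+,g)$ the *output of the search on $[x,v]$*. If $g\neq0$, then $x_+=y-\lambda(g)g$.

**Lemma 2** (descent without momentum). *Let $(F,x_0)\in\mathcal F(D)$. Suppose that, for every $k$, there is a step $(T,g)$ from $x_k$ with $d(T)\le R$ and $F(x_{k+1})\le F(T)$. Then:*

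(i) *for every $t>0$, at most $1+\kappa(t)^{1/p}$ of the numbers $\delta_k$ lie in $[t,2t]$;*

(ii) *for the profile (1.4) with $q<p+1$, let $t_*=\mu R^q\kappa_0^{-q/(p+1-q)}$. Once $\delta_k\le t_*/2$, the accuracy $\varepsilon$ is reached in $\mathcal O(\ln\Lambda)$ further iterations.*

*Proof.* If $\delta_{k+1}>0$, then $\|g\|\ge\delta(T)/d(T)\ge\delta_{k+1}/D(\delta_{k+1})$. By (1.2),
$$\delta_k-\delta_{k+1}\ge H^{-1/p}\big(\delta_{k+1}/D(\delta_{k+1})\big)^{(p+1)/p}=\delta_{k+1}\,\kappa(\delta_{k+1})^{-1/p}.$$
The right-hand side is nondecreasing in $\delta_{k+1}$, which gives (i). In case (ii), we have $\kappa(t)=(t/t_*)^{(p+1-q)/q}$ for $t\le t_*$. Therefore $\delta_{k+1}/t_*\le(\delta_k/t_*)^{\chi}$ with $\chi=\frac{pq}{(p+1)(q-1)}>1$. ∎

For $\psi=0$, Algorithm 1 of [2] starts from $v_0=x_0$ and $A_0=0$. It takes the output $(x_{k+1},g_k)$ of the search on $[x_k,v_k]$ and sets
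$$a_{k+1}^2=\lambda(g_k)A_{k+1},\qquad A_{k+1}=A_k+a_{k+1},\qquad v_{k+1}=v_k-a_{k+1}g_k.\tag{2.1}$$
The equation for $a_{k+1}>0$ is printed in [2] with a shifted index; (2.1) is the form on which its proof relies. Theorem 5 of [2] gives the rate below, and its estimating sequence inequalities give the bound on $v_k$:
$$\delta_k\le CH\,d(x_0)^{p+1}k^{-(3p+1)/2},\qquad d(v_k)\le d(x_0),\qquad k\geq1.\tag{2.2}$$
The next lemma shows that the momentum can remain useless forever.

**Lemma 3** (revolving segments). *Let $H=1$ and $\mathbb E=\mathbb R^2$. Let $\varphi$ be convex and continuously differentiable on $[0,\infty)$, with $\varphi(0)=\varphi'(0)=0$, $\varphi'>0$ on $(0,\infty)$, and $\varphi(2)<\frac1{20}$. Suppose that*
$$0<\rho\le\tfrac1{20},\qquad J=\int_0^\rho\xi^2\varphi'(\xi)^{-1/p}\,d\xi\le\tfrac1{2000}.$$
*Apply (2.1) to $F(x)=\max\{x^{(1)}-\frac1{20},\ \varphi(\|x\|)\}$ from $x_0=(\frac{21}{10},\rho)$. Then there are numbers $\rho=\rho_2>\rho_3>\dots>0$ such that*
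$$\|x_k\|\ge\rho_k,\qquad \rho_{k+1}\ge\rho_k-2\varphi'(\rho_k)^{1/p},\qquad k\ge2.\tag{2.3}$$

*Proof.* If the unique solution of (1.1) for one of the two pieces of $F$ is a point where that piece is active, then it is also the unique solution for $F$. Using the affine piece, we get $g_0=g_1=(1,0)$ and
$$x_1=v_1=(\tfrac{11}{10},\rho),\qquad x_2=(\tfrac1{10},\rho),\qquad v_2=\big(\tfrac{11}{10}-\tfrac{1+\sqrt5}2,\rho\big).$$
For $k\geq2$, let $y_k$ be the projection of the origin onto the line through $x_k$ and $v_k$. Put $\rho_k=\|y_k\|$ and $l_k=\|v_k-y_k\|$. We show by induction that $y_k\in[x_k,v_k]$, $l_k\ge\frac14$, and $0<\rho_k<\dots<\rho_2=\rho$. This holds for $k=2$, with $l_2>\frac12$.

Assume it up to the index $k$. The radial piece gives
$$x_{k+1}=(\rho_k-r_k)\frac{y_k}{\rho_k},\qquad g_k=r_k^p\frac{y_k}{\rho_k},$$
where $r_k\in(0,\rho_k)$ solves $r_k^p=\varphi'(\rho_k-r_k)$. In particular, $1>r_2\ge\dots\ge r_k$, so the numbers $\lambda_j=\lambda(g_j)$, $0\le j\le k$, are nondecreasing. Since $\sqrt{A_{j+1}}-\sqrt{A_j}\le\sqrt{\lambda_j}$, we obtain $\lambda_k\le a_{k+1}\le(k+1)\lambda_k$.

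In the orthonormal frame directed along $y_k$ and $v_k-y_k$, it follows that
$$x_{k+1}=(\rho_k-r_k,0),\qquad v_{k+1}-x_{k+1}=(-b_k,l_k),\qquad 0\le b_k\le kr_k.$$
Let $\phi_k=\arctan(b_k/l_k)\le4kr_k$. The point $y_{k+1}$ is at distance $(\rho_k-r_k)\sin\phi_k<\frac14$ from $x_{k+1}$ in the direction of $v_{k+1}$. Hence it lies in the new segment, and
$$\rho_{k+1}=(\rho_k-r_k)\cos\phi_k,\qquad l_{k+1}\ge l_k-4kr_k\rho_k.\tag{2.4}$$

We next bound $S=\sum_{j=2}^k\rho_j^2$. For the indices with $r_j>\rho_j/2$, we have $\rho_{j+1}<\rho_j/2$, so they contribute at most $\frac43\rho^2$. For any other index and $\xi\in[\rho_j-r_j,\rho_j]$, we have $\xi\ge\rho_j/2$ and $r_j\ge\varphi'(\xi/2)^{1/p}$. Thus
$$\rho_j^2\le4\int_{\rho_j-r_j}^{\rho_j}\xi^2\varphi'(\xi/2)^{-1/p}\,d\xi.$$
These intervals do not overlap, so $S\le\frac43\rho^2+32J\le\frac1{32}$. Summation by parts yields
$$\sum_{j=2}^kjr_j\rho_j\le\sum_{j=2}^kj(\rho_j^2-\rho_{j+1}^2)\le2S\le\tfrac1{16}.$$
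By (2.4), $l_{k+1}\ge\frac14$, which closes the induction.

Finally, $r_j\rho_j$ is nonincreasing and $\sum_{j=2}^kj\ge k^2/2$, so $k^2r_k\rho_k\le\frac18$. Consequently,
$$\rho_k-r_k-\rho_{k+1}\le\tfrac12\rho_k\phi_k^2\le8k^2r_k^2\rho_k\le r_k.$$
Since $r_k\le\varphi'(\rho_k)^{1/p}$, this proves (2.3). ∎

**Theorem 4** (complexity of the original method). *Consider the profile (1.4), with $\kappa_0$ sufficiently large and $\Lambda$ sufficiently large in terms of $\kappa_0$. Up to constant factors, the worst-case number of iterations that (2.1) needs on $\mathcal F(D)$ to reach $\delta_k\le\varepsilon$ is*
$$\begin{cases}\kappa_0^{2/(3p+1-q)}&\text{if }1<q<p+1,\\ \kappa_0^{1/p}\Lambda&\text{if }q=p+1,\\ \kappa(\varepsilon)^{1/p}&\text{if }p+1<q<3p+1,\\ (HR^{p+1}/\varepsilon)^{\alpha}&\text{if }q\ge3p+1.\end{cases}$$
*In the first case, the upper bound has an additional term $\mathcal O(\ln\Lambda)$.*

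*Proof.* We start with the upper bounds. By (2.2) and Lemma 1, we have $d(x_k)\le R$, so Lemma 2 applies. By (2.2), a residual $t\le\mu R^q$ is reached in $\mathcal O((HR^{p+1}/t)^\alpha)$ iterations. Below $t$, we sum Lemma 2(i) over dyadic intervals. We take $t=\mu R^q$ in the second and third cases and $t=\varepsilon$ in the fourth. In the first case, we take $t=\mu R^q\kappa_0^{-q/(3p+1-q)}$, for which
$$(HR^{p+1}/t)^\alpha=\kappa(t)^{1/p}=\kappa_0^{2/(3p+1-q)}.$$
The sum down to $t_*/2$ is then $\mathcal O(\kappa(t)^{1/p})$, and Lemma 2(ii) covers the remaining iterations.

For the lower bounds, we rescale so that $H=1$ and $R=3$; then $\mu$ is small. If $q<3p+1$, we apply Lemma 3 to $\varphi(\xi)=\mu\xi^q$. Here $J=C\mu^{-1/p}\rho^{(3p+1-q)/p}$, so $\rho=c\mu^{1/(3p+1-q)}$ is admissible. The inequality $\delta_k\le\varepsilon$ requires $\rho_k\le(\varepsilon/\mu)^{1/q}$, and (2.3) gives the following estimates.

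- If $q<p+1$, reaching $\rho_k\le\rho/2$ already takes at least $\rho/(4\varphi'(\rho)^{1/p})\ge c\mu^{-2/(3p+1-q)}$ iterations.
- If $q=p+1$, then $\rho_{k+1}\ge(1-C\mu^{1/p})\rho_k$.
- If $p+1<q<3p+1$, then $\rho_k^{-(q-p-1)/p}$ increases by at most $C\mu^{1/p}$ per iteration.

These prove the first three lower bounds.

If $q\ge3p+1$, we take $\varphi(\xi)=\mu\xi^q+M\rho^{3p-1}\xi^2$. Then $J\le CM^{-1/p}$, so Lemma 3 applies for a large constant $M$ and all small $\rho$. Since $\varphi'(\rho)\le C\rho^{3p}$, for $c\rho^{-2}$ iterations we have $\delta_k\ge\varphi(\rho/2)\ge M\rho^{3p+1}/4$. It remains to choose $\rho$ so that the last quantity equals $2\varepsilon$. ∎

## 3 Exact restart-free segment search method

In Lemma 3, the point $v_k$ stays far from the solution while $x_k$ converges. We therefore let the estimating function move its center toward the iterates. Let $\Psi_k$ be a quadratic function with Hessian $\gamma_k\mathrm{Id}$ and minimizer $v_k$, and let $\ell_k\le F$ be an affine function with gradient $g_k$. For a fixed number
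$$\sigma\in\big(\tfrac2{p+1},1\big),\tag{3.1}$$
we set
$$\Psi_{k+1}(x)=(1-\theta_k)\Psi_k(x)+\theta_k\Big[\ell_k(x)+\tfrac{\sigma\gamma_k}2\|x-x_{k+1}\|^2\Big].$$
The expression in brackets need not be a minorant of $F$. In terms of $\gamma_k$ and $v_k$, the update reads
$$\begin{aligned}\gamma_{k+1}&=(1-\theta_k+\sigma\theta_k)\gamma_k,\\ \gamma_{k+1}v_{k+1}&=(1-\theta_k)\gamma_kv_k+\sigma\theta_k\gamma_kx_{k+1}-\theta_kg_k.\end{aligned}\tag{3.2}$$

> **Algorithm 1: Exact Restart-Free Segment Search Algorithm**
>
> **Input:** $x_0\in\mathrm{dom}\,F$, $H>0$, and $\sigma$ satisfying (3.1).
>
> Compute the output $(x_1,g_0)$ of the search on $[x_0,x_0]$. Set $v_1=x_1$ and $\gamma_1=1/\lambda(g_0)$.
>
> **For** $k=1,2,\dots$:
> 1. Compute the output $(x_{k+1},g_k)$ of the search on $[x_k,v_k]$.
> 2. Set $\theta_k=\frac12\min\{1,\sqrt{\lambda(g_k)\gamma_k}\}$.
> 3. Compute $\gamma_{k+1}$ and $v_{k+1}$ by (3.2).

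We analyze a slightly more general process, which also covers Section 4. A run is called *admissible* if $(x_1,g_0)$ is a step from $x_0$, $v_1=x_1$, $\gamma_1=1/\lambda(g_0)$, and the following holds for all $k\ge1$. The update (3.2) is used with $\theta_k\in(0,\frac12]$, we have $\delta_{k+1}\le\delta_k$, and there is a number $e_k$ such that
$$(1-\theta_k)F(x_k)+\theta_k\ell_k(v_k)\ge F(x_{k+1})+e_k,\qquad 4\theta_k^2\|g_k\|^2\le\gamma_ke_k.\tag{3.3}$$

**Lemma 5** (energy inequality). *For an admissible run, let $E_k=\delta_k+\frac{\gamma_k}2d(v_k)^2$. Then*
$$E_{k+1}\le(1-\theta_k)E_k+\tfrac{\sigma\theta_k\gamma_k}2d(x_{k+1})^2-\tfrac34e_k.$$

*Proof.* Put $\tilde\gamma=(1-\theta_k)\gamma_k\ge\gamma_k/2$ and $\tilde v=v_k-\theta_kg_k/\tilde\gamma$. Let $z$ be the projection of $v_k$ onto $X^*$. Since $\langle g_k,v_k-z\rangle\ge\ell_k(v_k)-F^*$, expanding $\|\tilde v-z\|^2$ gives
$$\tfrac{\tilde\gamma}2d(\tilde v)^2\le\tfrac{\tilde\gamma}2d(v_k)^2-\theta_k(\ell_k(v_k)-F^*)+\theta_k^2\|g_k\|^2/\gamma_k.$$
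Together with (3.3), this yields
$$\delta_{k+1}+\tfrac{\tilde\gamma}2d(\tilde v)^2\le(1-\theta_k)E_k-\tfrac34e_k.$$
By (3.2), $v_{k+1}$ is the average of $\tilde v$ and $x_{k+1}$ with weights $\tilde\gamma$ and $\sigma\theta_k\gamma_k$, whose sum is $\gamma_{k+1}$. The claim follows from the convexity of $d(\cdot)^2$. ∎

The next lemma is the core of the analysis. Its proof assigns a condition number to the state of the method. This number either decreases geometrically or is bounded by a multiple of the condition number $\kappa(\cdot)$ of the problem. The epochs appear only in the proof, not in the algorithm.

**Lemma 6** (self-tuning of the momentum). *Let $(F,x_0)\in\mathcal F(D)$. Consider an admissible run with $d(x_k)\le R$ for $k\le N$ and $\delta_N>\varepsilon$. Then the iterations $1,\dots,N-1$ can be divided into consecutive epochs, with associated powers of two $n_i\ge4$, such that:*

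(i) $\sum_in_i\le C(I(\varepsilon)+G(\varepsilon))$;

(ii) *epoch $i$ has at most $2n_i$ iterations with $\theta_k\ge1/n_i$;*

(iii) *epoch $i$ has at most $Cn_i$ iterations with $e_k\ge H^{-\frac2{p-1}}(\gamma_kn_i^2/4)^{\frac{p+1}{p-1}}$.*

*Proof.* We first construct a majorant of the energy. Define
$$\bar R_1^2=D(\delta_1)^2+2\delta_1/\gamma_1,\qquad \gamma_{k+1}\bar R_{k+1}^2=(1-\theta_k)\gamma_k\bar R_k^2+\sigma\theta_k\gamma_kD(\delta_k)^2,$$
and
$$\Delta_k=\tfrac12\gamma_k\bar R_k^2,\qquad K_k=H\bar R_k^{p+1}/\Delta_k=2H\bar R_k^{p-1}/\gamma_k.$$
The number $\bar R_{k+1}^2$ is a convex combination of $\bar R_k^2$ and $D(\delta_k)^2$, and $D(\delta_k)$ is nonincreasing. By induction, $D(\delta_k)\le\bar R_{k+1}\le\bar R_k$. We also have $E_1\le\Delta_1$ and $d(x_{k+1})\le D(\delta_k)$. Lemma 5 therefore gives
$$\Delta_{k+1}-E_{k+1}\ge(1-\theta_k)(\Delta_k-E_k)+\tfrac34e_k.\tag{3.4}$$
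In particular, $\Delta_k\ge\delta_k>\varepsilon$ for $k\le N$.

To bound the initial values, put $r=(\|g_0\|/H)^{1/p}$, so that $\gamma_1=Hr^{p-1}$. By (1.2) and the subgradient inequality,
$$Hr^{p+1}\le\langle g_0,x_0-x_1\rangle\le\|g_0\|d(x_0),\qquad \delta_1\le Hr^pD(\delta_1).$$
Hence $r\le R$, $\bar R_1\le D(\delta_1)+r$, and $D(\delta_1)/r\le\kappa(\delta_1)^{1/p}$. It follows that
$$\Delta_1\le2HR^{p+1},\qquad K_1=2(\bar R_1/r)^{p-1}\le C(1+\kappa(\delta_1)).\tag{3.5}$$

We close an epoch as soon as the product $P$ of its factors $1-\theta_k$ is at most $\frac12$. The last epoch may be incomplete, and $P\ge\frac14$ in every epoch. Let $k_i$ be the first index of epoch $i$, and let $n_i$ be the least power of two with $n_i\ge\max\{4,K_{k_i}^\alpha\}$. For a given epoch, we denote the values at $k_i$ by $\gamma,\bar R,\Delta,K$, and we use primes for the values after its last iteration.

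Consider a complete epoch. For $\theta\in[0,\frac12]$,
$$(1-\theta)^{1-\sigma}\le1-(1-\sigma)\theta\le(1-\theta)^{(1-\sigma)/2}.$$
With $\vartheta=2^{-(1-\sigma)/2}<1$, this and the recursion for $\bar R_k$ imply
$$\gamma'\ge P^{1-\sigma}\gamma,\qquad \tfrac14\Delta\le\Delta'\le\vartheta\Delta,\qquad \gamma'\bar R'^2\le P\gamma\bar R^2+\gamma'D(\Delta)^2.\tag{3.6}$$
By (3.5), there are at most $CG(\varepsilon)$ epochs.

Let $\nu=\sigma(p+1)/2-1$, which is positive by (3.1). Define $\eta\in(0,1)$ by $(1-\eta)^{-(p-1)/2}=2^{\nu/2}$. We distinguish two cases.

If $D(\Delta)^2\le\eta\bar R'^2$, then (3.6) gives $(1-\eta)\bar R'^2\le P^\sigma\bar R^2$. Therefore,
$$K'/K\le(1-\eta)^{-\frac{p-1}2}P^{\frac{\sigma(p-1)}2-(1-\sigma)}=2^{\nu/2}P^\nu\le2^{-\nu/2}.$$
If $D(\Delta)^2>\eta\bar R'^2$, then
$$K'=H\bar R'^{p+1}/\Delta'\le4\eta^{-\frac{p+1}2}\kappa(\Delta).$$
In both cases, $K'^\alpha\le2^{-\nu\alpha/2}K^\alpha+C\kappa(\Delta)^\alpha$. Summation over the epochs yields
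$$\sum_iK_{k_i}^\alpha\le CK_1^\alpha+C\sum_i\kappa(\Delta_{k_i})^\alpha.$$
Since $D$ is nondecreasing, $\kappa(t)\ge\vartheta\kappa(s)$ for $t\in[s,s/\vartheta]$. Thus
$$\kappa(s)^\alpha\le C\int_s^{s/\vartheta}\kappa(t)^\alpha\,\frac{dt}t.$$
The intervals $[\Delta_{k_i},\Delta_{k_i}/\vartheta]$ do not overlap and lie above $\varepsilon$. Hence both $\sum_i\kappa(\Delta_{k_i})^\alpha$ and $\kappa(\delta_1)^\alpha$ are at most $CI(\varepsilon)$. Together with (3.5) and the bound on the number of epochs, this proves (i).

In every epoch, $\sum_k\theta_k\le\ln4<2$, which proves (ii). Unrolling (3.4) over the epoch gives $\frac3{16}\sum_ke_k\le\Delta'\le\Delta$. Moreover, $\gamma_k\ge\gamma/2$ for its iterations. Since $K\le n_i^{(3p+1)/2}$, every iteration described in (iii) satisfies
$$e_k\ge c\,\Delta K^{-\frac2{p-1}}n_i^{\frac{2(p+1)}{p-1}}\ge c\,\Delta/n_i.$$
This proves (iii). ∎

**Theorem 7** (complexity of Algorithm 1). *For every growth profile $D$, every $(F,x_0)\in\mathcal F(D)$, and every $\varepsilon>0$, Algorithm 1 reaches $\delta_k\le\varepsilon$ in at most*
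$$C\big(I(\varepsilon)+G(\varepsilon)\big)$$
*iterations, where $C$ depends only on $p$ and $\sigma$.*

*Proof.* Set $\ell_k(x)=F(x_{k+1})+\langle g_k,x-x_{k+1}\rangle$ and $e_k=\lambda(g_k)\|g_k\|^2$. By Lemma 1, both $\ell_k(x_k)$ and $\ell_k(v_k)$ are at least $F(x_{k+1})+e_k$. Since $F(x_k)\ge\ell_k(x_k)$ and $4\theta_k^2\le\lambda(g_k)\gamma_k$, the run is admissible.

We next verify that $d(x_k)\le R$ and $E_k\le\gamma_kR^2/2$ for $k\geq1$. For $z\in X^*$,
$$\delta_1\le\gamma_1\langle x_0-x_1,x_1-z\rangle\le\tfrac{\gamma_1}2\big(\|x_0-z\|^2-\|x_1-z\|^2\big),$$
which gives both inequalities for $k=1$. If they hold for $k$, then $d(v_k)\le R$. Lemma 1 gives $d(x_{k+1})\le R$, and Lemma 5 gives $E_{k+1}\le\gamma_{k+1}R^2/2$.

Now suppose that $\delta_N>\varepsilon$, and apply Lemma 6. An iteration of epoch $i$ that is not counted in (ii) has $\theta_k<1/n_i$. Hence $\lambda(g_k)=4\theta_k^2/\gamma_k<4/(\gamma_kn_i^2)$, and by (1.3) the iteration is counted in (iii). Thus $N-1\le C\sum_in_i$, and (i) completes the proof. ∎

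For $D\equiv d(x_0)$, Theorem 7 recovers the rate in (2.2). Thus the modification costs only a constant factor when there is no growth.

**Corollary 8** (Hölderian growth). *For the profile (1.4), Algorithm 1 reaches the accuracy $\varepsilon$ in the following number of iterations:*
$$\begin{cases}\mathcal O(\kappa_0^\alpha+\ln\Lambda)&\text{if }1<q<p+1,\\ \mathcal O(\kappa_0^\alpha\Lambda)&\text{if }q=p+1,\\ \mathcal O(\kappa(\varepsilon)^\alpha)&\text{if }q>p+1.\end{cases}$$

*Proof.* The part of $I(\varepsilon)$ above $\mu R^q$ equals $\kappa_0^\alpha/\alpha$. Below this level, $\kappa(\cdot)$ is a power function, and $G(\varepsilon)=1+\ln\kappa_0+\Lambda$. This gives the last two cases. In the first case, $I(t_*/2)+G(t_*/2)=\mathcal O(\kappa_0^\alpha)$. We apply Theorem 7 with the accuracy $t_*/2$ and then Lemma 2(ii). ∎

## 4 Inexact restart-free method with a two-point search

In [2], the operator (1.1) is approximated by bisection, which costs a logarithmic factor. To avoid it, we examine only two points of each segment and correct the trial position from one iteration to the next. The damping factor $\omega_k$ and the doubling rule below follow [7].

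> **Algorithm 2: Inexact Restart-Free Two-Point Search Algorithm**
>
> **Input:** $x_0\in\mathrm{dom}\,F$, $H>0$, and $\sigma$ satisfying (3.1).
>
> Compute a step $(x_1,g_0)$ from $x_0$. Set $v_1=x_1$, $\gamma_1=1/\lambda(g_0)$, and $\tau_1=\frac12$.
>
> **For** $k=1,2,\dots$:
> 1. Compute a step $(T_k,g_k)$ from $y_k=x_k+\tau_k(v_k-x_k)$ and a step $(T_k',g_k')$ from $x_k$.
> 2. Let $x_{k+1}$ be the point among $T_k,T_k'$ with the smaller value of $F$.
> 3. Set $\omega_k=\min\{1,\lambda(g_k)\gamma_k/(4\tau_k^2)\}$ and $\theta_k=\omega_k\tau_k$.
> 4. Compute $\gamma_{k+1}$ and $v_{k+1}$ by (3.2).
> 5. Set $\tau_{k+1}=\min\{\frac12,2\tau_k\}$ if $\omega_k=1$, and $\tau_{k+1}=\tau_k/2$ otherwise.

**Theorem 9** (complexity of Algorithm 2). *Let $(F,x_0)\in\mathcal F(D)$, and assume that $d(x)\le R$ whenever $F(x)\le F(x_0)$. Then the bounds of Theorem 7 and Corollary 8 hold for Algorithm 2.*

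*Proof.* We have $F(x_1)\le F(x_0)$ and $F(x_{k+1})\le F(T_k')\le F(x_k)$. Hence $d(x_k)\le R$, and Lemma 2 applies. Put
$$\lambda_k=\lambda(g_k),\qquad \ell_k(x)=F(T_k)+\langle g_k,x-T_k\rangle,\qquad e_k=\omega_k\lambda_k\|g_k\|^2.$$
By (1.2),
$$(1-\theta_k)F(x_k)+\theta_k\ell_k(v_k)\ge(1-\omega_k)F(x_k)+\omega_k\ell_k(y_k)\ge F(x_{k+1})+e_k.$$
Moreover, $4\theta_k^2\le\omega_k\lambda_k\gamma_k$, so the run is admissible.

Suppose that $\delta_N>\varepsilon$, and consider an iteration of epoch $i$ in Lemma 6. If $\omega_k=1$ and $\tau_k\ge1/n_i$, it is counted in (ii). If $\omega_k<1$ and $\tau_k\le1/n_i$, put $\hat\lambda=4\tau_k^2/\gamma_k$. Then $\lambda_k<\hat\lambda\le4/(\gamma_kn_i^2)$, and (1.3) gives
$$e_k=(H\lambda_k)^{-\frac2{p-1}}/\hat\lambda\ge H^{-\frac2{p-1}}\hat\lambda^{-\frac{p+1}{p-1}}.$$
Such an iteration is therefore counted in (iii). In total, there are at most $C\sum_in_i$ iterations of these two kinds.

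Every other iteration decreases the nonnegative integer $|\log_2(n_i\tau_k)|$ by one. An iteration of the first two kinds increases it by at most one. Its initial value and its changes between epochs add up to at most $2\sum_i\log_2n_i$. Hence $N-1\le C\sum_in_i$, and Lemma 6(i) gives the bound of Theorem 7. The proof of Corollary 8 applies without change. ∎

### 4.1 Application to tensor methods

Let $p\ge2$ be an integer, and let $f$ be convex on $\mathbb E$ with an $L_p$-Lipschitz $p$th derivative. By [2, Lemma 7], an acceptable solution with parameters $H_0$ and $\beta\le1/p$ is a step in the sense of (1.2), with $H=H_0/(1-\beta)$. By [1, Section 2.1], one tensor step produces such a solution with $H_0=\mathcal O(L_p)$.

Each iteration of Algorithm 2 then makes a constant number of calls to the $p$th-order oracle. Thus Theorem 9 bounds the total number of oracle calls, with $H=\mathcal O(L_p)$ and no additional logarithmic factor. For example, for $p=2$ and quadratic growth, the method uses
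$$\mathcal O\Big((L_2R/\mu)^{2/7}+\ln\ln(\mu R^2/\varepsilon)\Big)$$
cubic Newton steps. It does not know $\mu$, $R$, or $\varepsilon$, nor that the growth is quadratic.

## 5 Lower complexity bound for every growth profile

We consider deterministic methods that may know $D$ and $\varepsilon$. At each call, the method chooses any $(\bar x,\bar u)$ and receives a solution $(x_+,\tau)$ of (1.1) together with $F(x_+)$. It finally returns an arbitrary point. The proof below joins resisting oracles of Nemirovski–Yudin type [15] at several scales.

**Theorem 10** (lower bound). *Let $D$ be a growth profile and $\varepsilon>0$. In sufficiently large dimension, every such method that finds an $\varepsilon$-solution for all problems in $\mathcal F(D)$ makes, in the worst case, at least*
$$c\,I(\varepsilon)-C\,G(\varepsilon)$$
*calls, where $c$ and $C$ depend only on $p$.*

*Proof.* We first select the scales by a standard discretization of concave functions. Let $s(t)=t/D(t)$. Starting from $\varepsilon$, let the successor of a level $t$ be the least $t'$ with $D(t')\ge2D(t)$ and $s(t')\ge2s(t)$. Then $t'\ge4t$, and there are finitely many levels because $D$ is bounded. By continuity, one of the two inequalities is an equality.

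- If $D(t')=2D(t)$, then $\kappa(\xi)\le2^{p+1}\kappa(t)\,t/\xi$ on $[t,t']$. The same bound holds on $[t,\infty)$ for the last level.
- If $s(t')=2s(t)$, then $\kappa(\xi)\le2^{p+1}\kappa(t')(\xi/t')^p$ on $[t,t']$.

Integration gives $I(\varepsilon)\le C\sum_t\kappa(t)^\alpha$, where the sum runs over the levels. To each level we assign the integer
$$n(t)=\big\lfloor\big(\kappa(t)/(6\cdot3^p\,8^{p+1})\big)^\alpha\big\rfloor.$$
Since $\kappa(t)\le HR^{p+1}/t$ and the levels grow geometrically, the total rounding error is at most $CG(\varepsilon)$. It therefore suffices to show that $\sum_tn(t)$ calls are necessary.

Discard the levels with $n(t)=0$; if none remain, there is nothing to prove. List the others as $t_1>\dots>t_m$, and write $D_i,s_i,n_i$ for the corresponding values. Then $D_{i+1}\le D_i/2$ and $s_{i+1}\le s_i/2$.

We now define the objective. Let $w_{ij}$, $1\le i\le m$, $1\le j\le n_i$, be orthonormal vectors to be chosen later. Put $x_0=0$ and
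$$h_i=\frac{D_i}{8\sqrt{n_i}},\qquad z_i=\sum_{i'<i}\sum_jh_{i'}w_{i'j},\qquad x^*=z_{m+1}.$$
The numbers $\|x^*-z_i\|$ do not depend on the choice of the vectors, and $\|x^*-z_i\|\le D_i/4$ for $i\le m$. Let $L_{i+1}=2s_i$, and choose $L_1\ge4s_1$ so large that $D(L_1D_1/2)=R$. Thus $L_{i+1}\le L_i/2$. Let $F$ be the maximum of all the functions
$$\begin{aligned}\ell_{ij}(x)&=b_{ij}\big(1-\langle w_{ij},x\rangle/h_i\big),&&b_{ij}=2t_i(3-j/n_i),\\ Q_i(x)&=L_i\big(\|x-z_i\|-\|x^*-z_i\|\big),&&1\le i\le m+1.\end{aligned}$$
They all vanish at $x^*$, and $Q_{m+1}(x)=2s_m\|x-x^*\|$. Hence $X^*=\{x^*\}$, $F^*=0$, and $d(x_0)\le R$.

Let us verify the growth condition. If $i\le m$ and $d(x)\ge D_i$, then $Q_i(x)\ge L_id(x)/2$. For $D_1\le d(x)\le R$, this gives $D(F(x))=R$. For $0<d(x)<D_1$, let $i$ be the largest index with $d(x)\le D_i$. Then $F(x)\ge Q_{i+1}(x)\ge s_id(x)$, and concavity gives
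$$D(F(x))\ge D\big(t_i\,d(x)/D_i\big)\ge d(x).$$
Thus $(F,x_0)\in\mathcal F(D)$.

It remains to describe the oracle. Label the calls by the pairs $(i,j)$ in lexicographic order. After receiving query $(i,j)$, choose $w_{ij}$ orthogonal to the earlier vectors, to all query vectors received so far, and to all earlier answers. Answer the query for the function $F_{ij}$, defined as the maximum of $Q_1,\dots,Q_i$ and of the affine functions up to $\ell_{ij}$. This function involves only vectors that are already chosen. Since $F\ge F_{ij}$, the answer $(x_+,\tau)$ is valid for $F$ provided that $F(x_+)=F_{ij}(x_+)$.

To check this equality, let $y=\bar x+\tau\bar u$ and $\xi=\langle w_{ij},x_+\rangle$. If $\xi>0$, every subgradient of $F_{ij}$ at $x_+$ has a component of at least $-b_{ij}/h_i$ along $w_{ij}$. Apply this to the subgradient $H\|y-x_+\|^{p-1}(y-x_+)$. Since $y\perp w_{ij}$, we obtain $H\xi^p\le6t_i/h_i$. The definition of $n_i$ now gives $\xi\le h_i/(3n_i)$, which also holds if $\xi\le0$. Consequently,
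$$F_{ij}(x_+)\ge\ell_{ij}(x_+)\ge b_{ij}-2t_i/n_i\ge2t_i.$$
Every later affine function has the value $b_{i'j'}$ at $x_+$. This value is at most $b_{ij}-2t_i/n_i$ if $i'=i$, and at most $6t_{i'}<2t_i$ if $i'>i$. Every later function $Q_{i'}$ satisfies
$$Q_{i'}(x_+)\le L_{i+1}\|x_+-x^*\|\le\tfrac{L_{i+1}}{L_i}Q_i(x_+)+2L_{i+1}\|x^*-z_i\|\le\tfrac12F_{ij}(x_+)+t_i\le F_{ij}(x_+).$$
Hence all answers are valid for $F$.

If the method stops after fewer than $\sum_in_i$ calls, choose the remaining vectors in the same way and orthogonal also to its output $\hat x$. For any remaining pair $(i,j)$, we get $F(\hat x)\ge b_{ij}\ge4\varepsilon$. ∎

## 6 Conclusion

Segment search alone does not replace restarts. In the worst case, the method of [2] gains from growth only what the unaccelerated proximal-point method gains. With the update (3.2), a single restart-free method attains, for all growth profiles at once, the complexity of a restart schedule designed for the given profile.

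Table 1 compares the two methods under Hölderian growth. Apart from the terms $\ln\Lambda$, the middle column is sharp by Theorem 4, and the last column is optimal for large $\kappa_0$ by Theorem 10. For the first row, the latter theorem is applied with the accuracy $\mu R^q$.

| Growth order | Method (2.1) of [2] | Algorithms 1 and 2 |
|---|---|---|
| $1<q<p+1$ | $\kappa_0^{2/(3p+1-q)}+\ln\Lambda$ | $\kappa_0^{2/(3p+1)}+\ln\Lambda$ |
| $q=p+1$ | $\kappa_0^{1/p}\Lambda$ | $\kappa_0^{2/(3p+1)}\Lambda$ |
| $p+1<q<3p+1$ | $\kappa(\varepsilon)^{1/p}$ | $\kappa(\varepsilon)^{2/(3p+1)}$ |
| $q\ge3p+1$ | $(HR^{p+1}/\varepsilon)^{2/(3p+1)}$ | $\kappa(\varepsilon)^{2/(3p+1)}$ |

*Table 1. Iteration complexities under $\delta(x)\ge\mu\,d(x)^q$. Here $\kappa_0=HR^{p+1-q}/\mu$, $\Lambda=\ln(\mu R^q/\varepsilon)$, and $\kappa(\varepsilon)=H\mu^{-(p+1)/q}\varepsilon^{(p+1-q)/q}$.*

The assumption $p>1$ is essential to our argument, because the interval (3.1) is empty for $p=1$. We do not know whether its left endpoint can be lowered. Theorems 7 and 10 leave an additive logarithmic gap. Moreover, Theorem 10 concerns deterministic methods with the oracle (1.1); we have not proved its counterpart for derivative oracles and general profiles.
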